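# When Does a Smaller Ridge Give a Smaller Bias? Sharp Sample Thresholds for Finite-Rank Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the labels are noiseless, the target lies in the RKHS, and the sample size $N$ exceeds the rank $M$ of the kernel. One expects the test error of kernel ridge regression (KRR) to fall whenever the ridge is reduced. We determine how many samples are needed for this to hold for all targets. For Gaussian eigenfunctions we give an explicit threshold for an arbitrary spectrum, with non-asymptotic probability bounds on both sides. For rank-$M$ truncations of trace-class kernels with general eigenfunctions, we find the sharp threshold at every fixed ridge. For the truncated neural tangent kernel on the circle, monotonicity over all ridges requires $(1+o(1))\pi^2M^3/96$ samples, although order $M\log M$ samples already make the empirical covariance accurate. Below the threshold, KRR can do worse than the zero predictor.

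## 1 Introduction

The ridge in KRR is usually described as trading bias against variance: reducing it lowers the first and raises the second. The statement about variance holds on every sample. So does the statement about bias, if bias is measured on the training inputs. The test bias is measured in a different norm, and its monotonicity requires an argument.

Cheng, Lucchi, Dokmanić, Kratsios and Belius [1] analyze finite-rank KRR in the $L^2$ eigenbasis. This separates the spectrum $\Lambda$ from the sampling fluctuation $\Delta$, and their deterministic estimates need only $\|\Delta\|<1/2$. Their upper bound improves as the ridge decreases, which they connect with the intuition that the test error does too. We ask when the error itself behaves this way. The answer involves $\operatorname{Tr}\Lambda^{-1}$, so it is sensitive to the smallest eigenvalues, which the usual effective dimensions discount.

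**Contribution.** We define the *critical ridge* of a sample, up to which the bias of every target is monotone. It is infinite exactly when the anticommutator of $\Lambda$ and $I+\Delta$ is positive semidefinite. We prove the following.

1. **An explicit threshold for every spectrum.** For Gaussian eigenfunctions, the critical ridge becomes infinite at a sample size $N_*(\Lambda)$ given by a minimization over two real numbers (Theorem 4.3).
2. **A sharp threshold for general eigenfunctions.** For truncations of a trace-class kernel, we find the sample size at which the critical ridge passes any fixed value (Theorem 4.7(i)). This covers both example kernels of [1].
3. **The size of the failure.** Well below the threshold, the worst bias exceeds the error of the zero predictor by a relative amount of order $M/N$. We find the constant (Theorem 4.7(ii)).

**Table 1.** What earlier matrix results imply for this question. Here $\kappa=\lambda_1/\lambda_M$. See Section 5.2.

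| | [2, 3] | [4, 5] | This paper |
|---|---|---|---|
| Spectra covered | all | two distinct eigenvalues | all |
| Sufficient sample size, Gaussian case | $\kappa M$ | ✓ | $N_*(\Lambda)\le\kappa M$ |
| Matching necessary sample size | ✗ | ✓ | ✓ (Remark 4.5) |
| Sharp threshold for Fourier and Legendre eigenfunctions | ✗ | ✗ | ✓ |

**Organization of Paper.** Section 2 describes where the question arises, and Section 3 fixes notation. Section 4 states the results and Section 5 discusses them. Appendix A is a glossary, Appendix B lists the classical facts we use, and Appendix C contains the proofs.

## 2 Applications

**Application: Fine-Tuning a Last Layer.** Freeze the hidden layers of a network and refit the last layer, penalizing its distance from the pre-trained weights. This is finite-rank KRR applied to the difference between the new target and the pre-trained predictor. Our thresholds say when noiseless fine-tuning is guaranteed not to increase the test error, for every realizable task and every penalty.

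**Application: Early Stopping.** The same matrix condition decides whether gradient flow on the noiseless training loss has non-increasing test error from every initialization. Above the threshold, early stopping never helps a noiseless realizable task. Below it, early stopping can reduce the test error relative to a later finite time.

## 3 Preliminary

### 3.1 The Data and the Kernel

The inputs $x_1,\dots,x_N$ are i.i.d. with law $\rho$, and $N\ge M\ge2$. The kernel is
$$K(x,x')=\sum_{k=1}^M\lambda_k\psi_k(x)\psi_k(x'),\qquad \lambda_1\ge\dots\ge\lambda_M>0,$$
where the $\psi_k$ are orthonormal in $L^2_\rho$. Its RKHS is $\mathcal H$. Write $\psi=(\psi_k)_{k\le M}$ and $\Lambda=\operatorname{diag}(\lambda_k)$, and set
$$\kappa=\frac{\lambda_1}{\lambda_M},\qquad \tau=\operatorname{Tr}\Lambda^{-1},\qquad S=I+\Delta=\frac1N\sum_{i=1}^N\psi(x_i)\psi(x_i)^\top .$$

### 3.2 The Target Function and the Test Error

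The target is $\tilde f=\gamma^\top\psi\in\mathcal H$, the consistent case of [1]. Let $f_\lambda$ minimize
$$\frac1N\sum_i\big(f(x_i)-\tilde f(x_i)\big)^2+\lambda\|f\|_{\mathcal H}^2 .$$
The bias, which is the test error for noiseless labels, is given by the exact formula of [1]:
$$\operatorname{bias}(\lambda)=\|f_\lambda-\tilde f\|_{L^2_\rho}^2=\big|(S+\lambda\Lambda^{-1})^{-1}\lambda\Lambda^{-1}\gamma\big|^2. \tag{1}$$
As $\lambda\to\infty$ it tends to $\|\tilde f\|_{L^2_\rho}^2$, the error of the zero predictor.

**Definition 3.1 (Critical Ridge).** Let $J=S\Lambda^{-1}+\Lambda^{-1}S$. The critical ridge of the sample is
$$\lambda_c=\sup\{\lambda\ge0:\ 2S^2+\lambda J\succeq0\}\in[0,\infty].$$

## 4 Main Result

An elementary statement explains the definition.

**Proposition 4.1.** Fix the sample and $\lambda\in(0,\infty)$.

- (i) The bias of every target is non-decreasing on $(0,\lambda]$ if and only if $\lambda\le\lambda_c$.
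- (ii) Every target satisfies $\operatorname{bias}(\lambda)\le\|\tilde f\|_{L^2_\rho}^2$ if and only if $\lambda\le\lambda_c/2$.
- (iii) We have $\lambda_c=\infty$ if and only if $\Lambda S+S\Lambda\succeq0$. Equivalently, gradient flow in $\mathcal H$ on the noiseless training loss has non-increasing test error from every initialization.

### 4.1 Arbitrary Spectrum

**Definition 4.2 (Threshold).** For $0<a<\lambda_M$ and $b>\lambda_1$, let
$$q(s)=\frac{4(s-a)(b-s)}{(b-a)^2},\qquad F_1=\sum_{k=1}^M\frac1{q(\lambda_k)},\qquad F_2=\sum_{k=1}^M\frac{\lambda_k^2}{ab\,q(\lambda_k)}.$$
Set
$$N_*(\Lambda)=\inf_{a,b}\ \max(F_1,F_2).$$

**Theorem 4.3 (Gaussian Eigenfunctions).** Suppose $\psi(x)\sim\mathcal N(0,I_M)$, and let $0<\varepsilon\le1/2$.

- (i) **Above the threshold.** If $N\ge(1+\varepsilon)N_*$, then
$$\mathbb P(\lambda_c<\infty)\le(2\kappa/\varepsilon)^C\exp(-c\,\varepsilon^2N/\kappa).$$
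- (ii) **Below the threshold.** If $M\le N\le(1-\varepsilon)N_*$, then
$$\mathbb P(\lambda_c=\infty)\le C_\varepsilon\,\kappa/N_*.$$

Here $c,C>0$ are absolute, and $C_\varepsilon$ depends only on $\varepsilon$.

*Sketch of proof.* If $\lambda_c<\infty$, the data matrix maps some pair $(v,\Lambda v)$ to an orthogonal pair. After rescaling the two columns, the image has equal singular values. We bound the gap between these singular values by Gordon's inequality. This requires a sign condition that fails for general pairs of vectors, but holds here because $\langle v,\Lambda v'\rangle=\langle\Lambda v,v'\rangle$. For (ii), we use positivity and Schur complements to construct $a,b$ with $F_1,F_2\approx N$. See Appendices C.3 and C.4.

**Proposition 4.4 (Size of the Threshold).** Let $L=\lambda_1\tau+\operatorname{Tr}\Lambda/\lambda_M$.

- (i) $\max(M,L/8)\le N_*\le\min(\kappa M,2L)$.
- (ii) If the spectrum takes two values, each $M/2$ times, then $N_*=(1+\kappa)M/2$.
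- (iii) If $\operatorname{Tr}\Lambda/\lambda_M=o(\lambda_1\tau)$ along a sequence of spectra, then $N_*\sim\lambda_1\tau/4$. In particular, $\lambda_k=k^{-\alpha}$ with $\alpha>0$ gives $N_*\sim M^{\alpha+1}/(4(\alpha+1))$.

**Remark 4.5.** Both bounds in Theorem 4.3 tend to zero when $N_*/(\kappa\log2\kappa)\to\infty$. This includes bounded $\kappa$ and all power laws, as $M\to\infty$.

Some such condition is necessary. The principal minor of $\Lambda S+S\Lambda$ on the indices $1,M$ is negative when the squared sample correlation of $\psi_1$ and $\psi_M$ exceeds $4\kappa/(1+\kappa)^2$. If $\kappa\to\infty$ and $N=O(\kappa)$, this has probability bounded away from zero.

### 4.2 General Eigenfunctions

Now fix an infinite orthonormal system $(\psi_k)$ and a positive non-increasing sequence $(\lambda_k)$. We consider the rank-$M$ truncations as $M\to\infty$.

**Assumption 4.6.**

- (a) $\sum_k\lambda_k<\infty$, and $\lambda_M\tau\to\infty$ as $M\to\infty$.
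- (b) With $k_\infty=\sum_{k\ge1}\lambda_k\psi_k^2$, the family $\{k_\infty\psi_j^2\}_{j\ge1}$ is uniformly integrable.
- (c) For some $i_0$, we have $\inf_j\mathbb E[\psi_{i_0}^2\psi_j^2]>0$.

Part (a) holds if $\lambda_k\asymp k^{-\alpha}$ with $\alpha>1$. Given (a), part (b) holds if $\sup_j\mathbb E\psi_j^4<\infty$, because then $k_\infty\in L^2_\rho$. It therefore holds under the sub-Gaussian assumption of [1] with a constant independent of $M$. Part (c) holds if one eigenfunction is constant.

For diagonal $M\times M$ matrices $A,B\succeq0$, define
$$\Theta(A,B)=\big\|\mathbb E\big[(\psi^\top B\psi)\,A^{1/2}\psi\psi^\top A^{1/2}\big]\big\|.$$

**Theorem 4.7 (Truncated Kernels).** Suppose Assumption 4.6 holds, $M\to\infty$, and $N\ge M$.

(i) **Threshold.** Fix $\lambda\in(0,\infty]$ and $\varepsilon\in(0,1)$, and let
$$N_M(\lambda)=\tfrac14\,\Theta\big((\Lambda^{-1}+\lambda^{-1}I)^{-1},\ \Lambda^{-1}\big).$$
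Then $N_M(\lambda)\asymp\tau$. Moreover, $\mathbb P(\lambda_c\ge\lambda)$ tends to $1$ if $N\ge(1+\varepsilon)N_M(\lambda)$, and to $0$ if $N\le(1-\varepsilon)N_M(\lambda)$.

(ii) **Size of the failure.** Suppose also that $\lambda_k\asymp k^{-\alpha}$ and $M\ll N\ll M^{\alpha+1}$. For fixed $\lambda\in(0,\infty)$,
$$\sup_{\tilde f\in\mathcal H\setminus\{0\}}\frac{\operatorname{bias}(\lambda)}{\|\tilde f\|_{L^2_\rho}^2}=1+(1+o_{\mathbb P}(1))\frac{\Theta_0}{N},\qquad \Theta_0=\Theta\big(\Lambda(\Lambda+2\lambda I)^{-1},I\big)\asymp M.$$

*Sketch of proof.* After normalization, the dominant part of the relevant matrix couples finitely many large eigenvalues to many small ones. The Gram matrix of this block obeys a law of large numbers. See Appendix C.5.

## 5 Discussion

### 5.1 Elaboration on Main Result

**Mechanism.** At a ridge $\lambda\gg\lambda_j$, the component of the target along $\psi_j$ is hardly learned. It acts like the input-dependent noise of [1] and contaminates the estimates of the leading coefficients. Reducing the ridge learns a little more of this component, but also admits more contamination. The threshold is the sample size at which the first effect wins for all targets.

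**Magnitude.** The excess in Theorem 4.7(ii) has the order of the variance term $\sigma^2M/N$ of [1] with $\sigma^2=\|\tilde f\|_{L^2_\rho}^2$, although there is no noise.

**Quantifiers.** Our statements concern all targets simultaneously. Below the threshold, the target that violates monotonicity may depend on the sample.

### 5.2 Comparison with Prior Works

**Bounds on the test error.** Formula (1) and the separation of $\Lambda$ from $\Delta$ are from [1]. The upper and lower bounds there leave a gap, so they do not determine the sign of the derivative. In over-parameterized models, a positive ridge is known to help some targets even without noise [6, 7]. Our failure persists at $N\gg M$, where the ridgeless estimator recovers the target exactly.

**Jordan products.** By Strang [2] and Nicholson [3], $\Lambda S+S\Lambda\succ0$ if
$$(\sqrt\kappa-1)(\sqrt{\kappa(S)}-1)<2,$$
where $\kappa(S)$ is the condition number of $S$. With the Gaussian spectral edges $(1\pm\sqrt{M/N})^2$, this becomes $N>\kappa M$. The true threshold is smaller by a factor $4(\alpha+1)$ for $\lambda_k=k^{-\alpha}$. It is smaller by a factor of order $M^\beta$ for $\lambda_k=e^{-k^\beta}$ with $0<\beta<1/2$.

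**Canonical correlations.** With two distinct eigenvalues, $\Lambda S+S\Lambda\succeq0$ says that the largest sample canonical correlation between the two eigenspaces is at most $2\sqrt\kappa/(1+\kappa)$. For equal multiplicities this correlation approaches $2\sqrt{y(1-y)}$, where $y=M/(2N)$ [4, 5]. The resulting threshold $(1+\kappa)M/2$ agrees with Proposition 4.4(ii). Theorem 4.3 can thus be read as an extension of that spectral edge to arbitrary spectra.

**Free probability.** For a convergent spectrum with bounded $\kappa$ and no outliers, strong asymptotic freeness [8] describes the edge implicitly through an anticommutator of free variables. We do not know of an earlier explicit positivity threshold, or of one valid for growing $\kappa$.

**Techniques.** Our comparison processes are two-column versions of Gordon's [9]. Fixing the Gram matrix of the columns is customary in the study of vector spin glasses [10]. The use of Schur complements is standard in random matrix theory [11].

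### 5.3 Examples

We evaluate the thresholds for the two kernels of [1]. The calculations are in Appendix C.6. We report no numerical experiments.

**Truncated neural tangent kernel.** On the circle,
$$N_M(\lambda)\sim\frac{\pi^2M^3}{12\,(8+1/\lambda)},\qquad N_M(\infty)\sim\frac{\pi^2M^3}{96},\qquad \Theta_0\sim\frac{M}{1+16\lambda}.$$

**Legendre kernel.** Take the orthonormal Legendre polynomials and $\lambda_k=3/(\pi^2k^2)$. Then $N_M(\infty)\sim\theta\pi^2M^3/36$. Here $\theta$ is the top eigenvalue of the untruncated kernel with respect to the arcsine law, even though the inputs are uniform.

### 5.4 Future Research Direction

We have not determined whether the logarithm in Remark 4.5 can be removed. We also leave open the threshold for a single target fixed before sampling, and the value of a finite $\lambda_c$ when $N$ is proportional to $M$.

# Appendix

## A Glossary

| Notation | Meaning |
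|---|---|
| $S$, $\Delta$ | empirical covariance of $\psi$, and $S-I$ |
| $J$, $H$ | $S\Lambda^{-1}+\Lambda^{-1}S$, and $(\Lambda S+S\Lambda)/2$ |
| $\kappa$, $\tau$, $L$ | $\lambda_1/\lambda_M$, $\operatorname{Tr}\Lambda^{-1}$, and $\lambda_1\tau+\operatorname{Tr}\Lambda/\lambda_M$ |
| $Z$ | the $N\times M$ matrix with rows $\psi(x_i)^\top$ |
| $\Gamma(V)$ | singular value gap $\sigma_1(V)-\sigma_2(V)$ of a two-column matrix |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_*$ | operator, Frobenius and nuclear norms |

The positive constants $c,C$ may change from line to line.

## B Classical Tools

**Gordon's inequality [9].** Let $X_{ij}$ and $X'_{ij}$ be finite centered Gaussian arrays. Suppose $\mathbb EX_{ij}X_{lk}\ge\mathbb EX'_{ij}X'_{lk}$, with equality when $i=l$. Then, for any real numbers $c_{ij}$,
$$\mathbb E\min_i\max_j(X_{ij}-c_{ij})\ge\mathbb E\min_i\max_j(X'_{ij}-c_{ij}).$$

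**Gaussian estimates [12].** A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$. A standard Gaussian $N\times n$ matrix satisfies $\mathbb E\sigma_{\max}\le\sqrt N+\sqrt n$. For $N\ge n$, it also satisfies $\mathbb E\sigma_{\min}\ge\sqrt N-\sqrt n$.

**Quadratic forms [11].** If $z\sim\mathcal N(0,I_N/N)$ and $A$ is deterministic, then
$$\mathbb E\big(z^\top Az-\operatorname{Tr}A/N\big)^4\le C\|A\|_F^4/N^4. \tag{2}$$

**Mirsky's inequality.** We have $\sum_i|\sigma_i(W)-\sigma_i(W')|\le\|W-W'\|_*$. In particular, $\Gamma$ is $\sqrt2$-Lipschitz in the Frobenius norm.

## C Proofs

### C.1 The Critical Ridge

*Proof of Proposition 4.1.* The set in Definition 3.1 is a closed interval containing $0$. Put $D=\lambda\Lambda^{-1}$ and $r=(S+D)^{-1}D\gamma$. Differentiating, and using $D(\gamma-r)=Sr$, gives $\lambda r'=(S+D)^{-1}Sr$. With $u=(S+D)^{-1}r$,
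$$\lambda\operatorname{bias}'(\lambda)=2u^\top S(S+D)u=u^\top(2S^2+\lambda J)u .$$
The map $\gamma\mapsto u$ is invertible, which proves (i).

For $0\le\mu<1$, the inequality $\|(S+D)^{-1}D\|^2\le(1-\mu)^{-1}$ is equivalent to $(1-\mu)D^2\preceq(S+D)^2$. Hence
$$\sup_{\tilde f\neq0}\frac{\operatorname{bias}(\lambda)}{\|\tilde f\|_{L^2_\rho}^2}\le\frac1{1-\mu}\iff S^2+\lambda J+\mu\lambda^2\Lambda^{-2}\succeq0. \tag{3}$$
Taking $\mu=0$ proves (ii).

Finally, $\lambda_c=\infty$ if and only if $J\succeq0$, and $\Lambda J\Lambda=2H$. Under gradient flow, the error coefficients satisfy $\dot r=-2\Lambda Sr$, so $\frac d{dt}|r|^2=-4r^\top Hr$. This proves (iii). ∎

### C.2 Properties of the Threshold

*Proof of Proposition 4.4.* (i) Since $q\le1$, we have $N_*\ge M$. The substitution $(\Lambda,a,b)\mapsto(\Lambda^{-1},1/b,1/a)$ exchanges $F_1$ and $F_2$. For $a<s<b$,
$$\frac1{q(s)}\ge\frac{b-a}{4(s-a)}\ge\frac b{4s}.$$
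Thus $F_1\ge\lambda_1\tau/4$, and by symmetry $F_2\ge\operatorname{Tr}\Lambda/(4\lambda_M)$. Hence $N_*\ge L/8$.

The choice $a=\lambda_M/2$, $b=2\lambda_1$ gives $q(\lambda_k)\ge\lambda_k/b$, and so $N_*\le2L$.

Now write $b/a=e^{2y}$ and $\lambda_k=\sqrt{ab}\,e^{\xi_k}$. Then
$$F_1=\sum_ke^{-\xi_k}h(\xi_k),\qquad F_2=\sum_ke^{\xi_k}h(\xi_k),\qquad h(\xi)=\frac{\sinh^2y}{2(\cosh y-\cosh\xi)}.$$
Let $\xi_0=\frac12\log\kappa$. For $\kappa>1$, the minimum of $h(\xi_0)$ over $y>\xi_0$ is $\sqrt\kappa$, attained at $\cosh y=\sqrt\kappa$. Taking this $y$ and $ab=\lambda_1\lambda_M$ gives $N_*\le\kappa M$. For $\kappa=1$, let $y\to0$.

(ii) The function $h(\xi)\cosh\xi$ is even and convex on $(-y,y)$. Therefore $(F_1+F_2)/2\ge Mh(\xi_0)\cosh\xi_0$. When $ab=\lambda_1\lambda_M$, equality holds and $F_1=F_2$. Minimizing over $y$ gives $M\sqrt\kappa\cosh\xi_0=(1+\kappa)M/2$.

(iii) Normalize $\lambda_1=1$, and take $a=\varepsilon\lambda_M$ and $b=1+\varepsilon$. Then
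$$\frac1{q(\lambda_k)}\le\frac{b}{4(1-\varepsilon)}\Big(\frac1{\lambda_k}+\frac1\varepsilon\Big).$$
Since $M\le\operatorname{Tr}\Lambda/\lambda_M=o(\tau)$, we get $F_1\le\frac{1+\varepsilon}{4(1-\varepsilon)}\tau+o(\tau)$ and $F_2=o(\tau)$. Let $\varepsilon\to0$. The matching lower bound was proved in (i). ∎

### C.3 Above the Threshold

**Lemma C.1 (Two-Column Comparison).** Let $\mathcal V\subset\mathbb R^{n\times2}$ be non-empty. Suppose that, for all $V,V'\in\mathcal V$, we have $V^\top V=Q$ and $V^\top V'$ is symmetric. Let $Z\in\mathbb R^{N\times n}$ and $h\in\mathbb R^{n\times2}$ be standard Gaussian. Then
$$\mathbb E\inf_{V\in\mathcal V}\Gamma(ZV)\ge\sqrt N\,\Gamma(Q^{1/2})-\mathbb E\sup_{V\in\mathcal V}\langle h,V\rangle-2\sqrt{\operatorname{Tr}Q}.$$

*Proof.* Let $U$ range over $N\times2$ matrices with equal singular values, and $Y$ over those with $Y^\top Y=I$. Mirsky's inequality and the singular value decomposition give
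$$\Gamma(W)=\min_U\|W-U\|_*=\min_U\max_Y\langle Y,W-U\rangle .$$
Take further independent standard Gaussians $g_0\in\mathbb R$ and $g\in\mathbb R^{N\times2}$, and set
$$X_{V,Y}=\langle Y,ZV\rangle+g_0\sqrt{\operatorname{Tr}Q},\qquad X'_{V,Y}=\langle Y,gQ^{1/2}\rangle+\langle h,V\rangle .$$
The symmetry assumption gives $Q-V'^\top V=\frac12(V-V')^\top(V-V')$. Therefore
$$\begin{aligned}\mathbb EX_{V,Y}X_{V',Y'}-\mathbb EX'_{V,Y}X'_{V',Y'}&=\operatorname{Tr}\big[(I-Y^\top Y')(Q-V'^\top V)\big]\\&=\tfrac14\|(Y-Y')(V-V')^\top\|_F^2 .\end{aligned}$$
This is non-negative, and it vanishes when $V=V'$.

Apply Gordon's inequality with $i=(V,U)$, $j=Y$ and $c_{ij}=\langle Y,U\rangle$. Pass from finite index sets to dense ones by monotone convergence, first in $j$ and then in $i$. This gives
$$\mathbb E\inf_V\Gamma(ZV)\ge\mathbb E\,\Gamma(gQ^{1/2})-\mathbb E\sup_V\langle h,V\rangle .$$
Finally,
$$\Gamma(gQ^{1/2})\ge\sigma_{\min}(g)\sigma_1(Q^{1/2})-\sigma_{\max}(g)\sigma_2(Q^{1/2}).$$
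Take expectations using Appendix B. ∎

Define $V(\vartheta,v)=[\cos\vartheta\cdot v,\ \sin\vartheta\cdot\Lambda v]\in\mathbb R^{M\times 2}$. Its $k$th row is $v_ku_k^\top$, where $u_k=(\cos\vartheta,\lambda_k\sin\vartheta)^\top$.

**Lemma C.2.** Let $0<\vartheta<\pi/2$, let $a,b,q$ be as in Definition 4.2, and put $\omega=\cos^2\vartheta+ab\sin^2\vartheta$. Then $V=V(\vartheta,v)$ satisfies
$$\omega\sum_kq(\lambda_k)v_k^2\le\Gamma(V)^2,\qquad \Gamma(V)\ge\|V\|_F/\sqrt{2\kappa}.$$

*Proof.* We have $\omega q(\lambda_k)=u_k^\top Eu_k$, where
$$E=\frac{4\omega}{(b-a)^2}\begin{pmatrix}-\dfrac{ab}{\cos^2\vartheta}&\dfrac{a+b}{2\cos\vartheta\sin\vartheta}\\[2mm]\dfrac{a+b}{2\cos\vartheta\sin\vartheta}&-\dfrac1{\sin^2\vartheta}\end{pmatrix}.$$
Direct calculation gives
$$\operatorname{Tr}E=\det E=-\frac{4\omega^2}{(b-a)^2\cos^2\vartheta\sin^2\vartheta}.$$
So $I-E$ is positive definite with determinant $1$. Put $Q=V^\top V$. The AM–GM inequality gives $\operatorname{Tr}[(I-E)Q]\ge2\sqrt{\det Q}$. Hence
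$$\omega\sum_kq(\lambda_k)v_k^2=\operatorname{Tr}(EQ)\le\operatorname{Tr}Q-2\sqrt{\det Q}=\Gamma(V)^2.$$

Next, $\lambda_M|v|^2\le v^\top\Lambda v$ and $|\Lambda v|^2\le\lambda_1v^\top\Lambda v$. Thus $Q_{12}^2\ge Q_{11}Q_{22}/\kappa$, and
$$\sigma_1^2-\sigma_2^2=\sqrt{(Q_{11}-Q_{22})^2+4Q_{12}^2}\ge\operatorname{Tr}Q/\sqrt\kappa .$$
Divide by $\sigma_1+\sigma_2\le\sqrt{2\operatorname{Tr}Q}$. ∎

*Proof of Theorem 4.3(i).* Normalize $\lambda_M=1$, so that $1\le\|V(\vartheta,v)\|_F\le\kappa$ for unit $v$. Choose $a,b$ with $F:=\max(F_1,F_2)\le N/(1+\varepsilon/2)$. Then $\sqrt N-\sqrt F\ge\varepsilon\sqrt N/8$.

Let $\eta=c_1\varepsilon/\sqrt\kappa$, with $c_1$ a small absolute constant. We may assume that $\varepsilon^2N/\kappa$ exceeds a large absolute constant, since otherwise the claim is trivial.

*Step 1: finitely many families.* Take an $(\eta/\kappa)$-net of $[0,\pi/2]$ consisting of interior points. For $\vartheta$ in the net and unit $v$, put $V=V(\vartheta,v)$. Choose a symmetric $Q$ with entries in $\eta^2\mathbb Z$ such that $Q-V^\top V$ has diagonal entries in $[\eta^2,2\eta^2)$ and off-diagonal entries in $[0,\eta^2)$.

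We can append three rows to $V$, which are multiples of $(1,0)$, $(0,1)$ and $(1,1)$, to obtain $\tilde V$ with $\tilde V^\top\tilde V=Q$. The appended block has Frobenius norm at most $2\eta$.

Group the matrices $\tilde V$ by the pair $(\vartheta,Q)$. There are at most $(2\kappa/\varepsilon)^C$ families. Within a family, each row is a multiple of a fixed vector, so $\tilde V^\top\tilde V'$ is symmetric and Lemma C.1 applies. Let $\tilde Z$ be $Z$ with three independent Gaussian columns appended.

*Step 2: failure forces a small gap.* Suppose $H\not\succeq0$. Since $H_{11}\ge0$, some unit vector $v$ satisfies $\langle Zv,Z\Lambda v\rangle=Nv^\top Hv=0$. Choose $\vartheta'$ with $\cos\vartheta'\,|Zv|=\sin\vartheta'\,|Z\Lambda v|$. Then $\Gamma(ZV(\vartheta',v))=0$.

Moving $\vartheta'$ to the net and appending the rows changes the matrix by at most $3\eta$ in Frobenius norm. Outside an event of probability $e^{-N/2}$, we have $\|\tilde Z\|\le5\sqrt N$. In that case some $\tilde V$ satisfies
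$$\Gamma(\tilde Z\tilde V)\le22\eta\sqrt N. \tag{4}$$

*Step 3: one family.* Fix $(\vartheta,Q)$, and write $\Gamma_0=\Gamma(Q^{1/2})$ and $s_0=\sqrt{\operatorname{Tr}Q}\ge1$. Every member of the family satisfies $|\Gamma(V)-\Gamma_0|\le3\eta$. By Lemma C.2, $\Gamma_0\ge s_0/(2\sqrt\kappa)$.

Let $h_k$ denote the rows of $h$. Cauchy–Schwarz and Lemma C.2 give
$$\sum_{k\le M}v_k\langle h_k,u_k\rangle\le\frac{\Gamma_0+3\eta}{\sqrt\omega}\Big(\sum_{k\le M}\frac{\langle h_k,u_k\rangle^2}{q(\lambda_k)}\Big)^{1/2}.$$
The last sum has mean $F_1\cos^2\vartheta+abF_2\sin^2\vartheta\le\omega F$. Hence $\mathbb E\sup\langle h,\tilde V\rangle\le\sqrt F(\Gamma_0+3\eta)+C\eta$. Lemma C.1 now yields
$$\begin{aligned}\mathbb E\inf\Gamma(\tilde Z\tilde V)&\ge(\sqrt N-\sqrt F)\Gamma_0-C\eta\sqrt N-2s_0\\&\ge22\eta\sqrt N+c\,\varepsilon s_0\sqrt{N/\kappa}.\end{aligned}$$
The infimum is $\sqrt2s_0$-Lipschitz in $\tilde Z$. So (4) occurs within this family with probability at most $\exp(-c\varepsilon^2N/\kappa)$. A union bound finishes the proof. ∎

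### C.4 Below the Threshold

*Proof of Theorem 4.3(ii).* Since $N_*\le2L$, it suffices to show that $\mathbb P(H\succeq0)\le C_\varepsilon\kappa/L$.

*Step 1: reduction to $L\le16N$.* Replacing $\Lambda$ by $\Lambda+tI$, with $t\ge0$, enlarges the event $\{H\succeq0\}$. It does not decrease
$$L/\kappa=\sum_k(\lambda_M/\lambda_k+\lambda_k/\lambda_1).$$
Also $L\to2M$ as $t\to\infty$. If $L>16N$, choose $t$ so that $L=16N$. The new spectrum has $N_*\ge2N$, so the hypothesis still holds.

We may therefore assume $L\le16N$, and it suffices to prove the bound $C_\varepsilon\kappa/N$. Fix a small $\eta>0$, depending only on $\varepsilon$. We may assume that $\kappa/N$ is small in terms of $\eta$. All $O(\cdot)$ constants below are absolute.

*Step 2: concentration.* Let $X=Z/\sqrt N$, with columns $z_k$. Outside an event of probability $e^{-N/2}$, we have $\|X\|\le3$. On the event $\{H\succeq0,\ \|X\|\le3\}$, put
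$$R=(H+\eta\Lambda)^{-1}\preceq\Lambda^{-1}/\eta,$$
$$A_0=XRX^\top,\qquad A_1=X\Lambda RX^\top,\qquad A_2=X\Lambda R\Lambda X^\top,\qquad t_j=\operatorname{Tr}A_j/N.$$
Using $L\le16N$, we obtain
$$\|A_0\|\le\frac C{\eta\lambda_M},\quad \operatorname{Tr}A_0\le\frac{CN}{\eta\lambda_1},\quad \|A_2\|\le\frac{C\lambda_1}\eta,\quad \operatorname{Tr}A_2\le\frac{CN\lambda_M}\eta .$$
Also $\|A_1\|_F^2\le\|A_0\|\operatorname{Tr}A_2$. Let $\ell_k=\lambda_1/\lambda_k+\lambda_k/\lambda_M$, so that $2\le\ell_k\le2\kappa$ and $\sum_k\ell_k=L$. Then
$$\|\lambda_k^{1-j}A_j\|_F^2\le CN\ell_k/\eta^2\qquad(j=0,1,2). \tag{5}$$

Delete row and column $k$ from $H+\eta\Lambda$, invert, and pad with zeros. Call the result $R^{(k)}$, and define $A_j^{(k)}$ using $R^{(k)}$ in place of $R$. These matrices do not depend on $z_k$. They satisfy (5) whenever the corresponding principal submatrix of $H$ is positive semidefinite and $X$ without column $k$ has norm at most $3$. That event is also independent of $z_k$.

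Since $R-R^{(k)}$ has rank one, (5) gives
$$\lambda_k^{1-j}\,|\operatorname{Tr}A_j-\operatorname{Tr}A_j^{(k)}|/N\le C\eta^{-1}\sqrt{\kappa/N}\le\eta^2.$$
Apply (2) conditionally on the other columns, and sum over $k$. The exceptional probability is at most $C_\eta\sum_k\ell_k^2/N^2\le C_\eta\kappa/N$. Outside the exceptional events, $H\succeq0$ implies that, for all $k$ and $j$,
$$|z_k|^2=1+O(\eta^2),\qquad z_k^\top A_j^{(k)}z_k=t_j+O(\eta^2\lambda_k^{j-1}). \tag{6}$$
It remains to show that $H\succeq0$ and (6) contradict $N\le(1-\varepsilon)N_*$.

*Step 3: self-consistent equations.* Let $\beta_k=\frac12(\Lambda+\lambda_kI)X^\top z_k$. The Schur complement formulas are
$$R_{kk}^{-1}=\lambda_k(|z_k|^2+\eta)-\beta_k^\top R^{(k)}\beta_k,\qquad Re_k=R_{kk}(e_k-R^{(k)}\beta_k).$$
We have $t_0,t_2>0$ and $t_1=\operatorname{Tr}(HR)/N\in[0,M/N]$. Hence $p:=1-t_1/2$ lies in $[1/2,1]$. Define
$$P(s)=(p+\eta)s-(t_0s^2+t_2)/4.$$
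Substituting (6) gives
$$R_{kk}^{-1}=P(\lambda_k)+O(\eta^2\lambda_k), \tag{7}$$
$$(SR)_{kk}=R_{kk}\big(p-\lambda_kt_0/2+O(\eta^2)\big), \tag{8}$$
$$(S\Lambda R)_{kk}=R_{kk}\big(p\lambda_k-t_2/2+O(\eta^2\lambda_k)\big). \tag{9}$$

Set $T_j=\sum_k\lambda_k^jR_{kk}/N$ and $d=1+T_1/2$. Summing (8), and summing (9) with weights $\lambda_k$, gives
$$\frac{T_0}{t_0}=\frac dp\,(1+O(\eta^2)),\qquad\frac{T_2}{t_2}=\frac dp\,(1+O(\eta^2)). \tag{10}$$
Summing (9) without weights gives $pd-t_2T_0/4=1+O(\eta^2d)$. In particular $t_2T_0=O(d)$. Combining this with (10), we find that $\Omega:=(p+\eta)^2-t_0t_2/4$ satisfies
$$\Omega d/p=1+O(\eta d). \tag{11}$$

*Step 4: constructing $a$ and $b$.* Since $R_{kk}^{-1}\ge\eta\lambda_k$, equation (7) gives $P(\lambda_k)=(1+O(\eta))/R_{kk}>0$. So the concave quadratic $P$ has roots $0<a<\lambda_M$ and $b>\lambda_1$. They satisfy
$$ab=\frac{t_2}{t_0},\qquad q=\frac{t_0P}\Omega,\qquad\Big(\frac{b-a}{b+a}\Big)^2=\frac\Omega{(p+\eta)^2}.$$
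By (10), both $F_1$ and $F_2$ equal $N(\Omega d/p)(1+O(\eta))$.

If $d\le\eta^{-1/2}$, then (11) gives $N_*\le N(1+C\sqrt\eta)$.

If $d>\eta^{-1/2}$, then (11) gives $\Omega\le C\sqrt\eta$. Thus $\kappa\le b/a\le1+C\eta^{1/4}$, and Proposition 4.4(i) gives $N_*\le\kappa M\le N(1+C\eta^{1/4})$.

For $\eta$ small in terms of $\varepsilon$, both cases contradict $N\le(1-\varepsilon)N_*$. ∎

### C.5 General Eigenfunctions

Let $c_0=\sup_j\mathbb E[k_\infty\psi_j^2]$, and put
$$\epsilon_n=\sup_j\mathbb E\Big[\Big(k_\infty\mathbf 1_{\{k_\infty>n\}}+\mathbf 1_{\{k_\infty\le n\}}\sum_{i>n}\lambda_i\psi_i^2\Big)\psi_j^2\Big].$$
The expression in parentheses is $k_\infty$ times a function in $[0,1]$ that tends to zero almost surely. Uniform integrability therefore gives $\epsilon_n\to0$.

For diagonal $0\preceq A\preceq\Lambda$ and $M\ge i_0$, Assumption 4.6 gives
$$c\,A_{i_0i_0}\operatorname{Tr}B\le\Theta(A,B)\le c_0\operatorname{Tr}B. \tag{12}$$

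We also need a stability property. Suppose that $0\preceq A,A'\preceq\Lambda$, that $A_{ii}-A'_{ii}\to0$ for each fixed $i$, and that $\|B-B'\|_*=o(\operatorname{Tr}B)$. Then
$$\Theta(A,B)-\Theta(A',B')=o(\operatorname{Tr}B). \tag{13}$$
Indeed, changing $B$ costs at most $c_0\|B-B'\|_*$. For the change in $A$, note that $\sqrt{\Theta(A,B)}$ is the supremum over unit vectors $e$ of the $L^2_\rho$ norm of $|B^{1/2}\psi|\,\langle e,A^{1/2}\psi\rangle$. Splitting the coordinates at $n$ shows that this supremum changes by at most $(\sqrt{\epsilon_n}+o(1))\sqrt{\operatorname{Tr}B}$.

**Lemma C.3.** Let $M,N\to\infty$. Let $A,B\succeq0$ be diagonal, with $A\preceq\Lambda$ and $\|B\|/\operatorname{Tr}B\to0$. Put $Y=A^{1/2}\Delta B^{1/2}$. Then
$$\lambda_{\min}(Y+Y^\top)=-\sqrt{\Theta(A,B)/N}+o_{\mathbb P}\big(\sqrt{\operatorname{Tr}B/N}\big).$$

*Proof.* Normalize $\operatorname{Tr}B=1$, and write $\phi=A^{1/2}\psi$ and $\chi=B^{1/2}\psi$. Fix $n$. Obtain $\phi'$ from $\phi\mathbf 1_{\{k_\infty\le n\}}$ by setting all coordinates after the $n$th to zero, so that $|\phi'|^2\le n$. Let
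$$\xi_l=\phi'(x_l)\chi(x_l)^\top-\mathbb E[\phi'\chi^\top],\qquad Y'=N^{-1/2}\sum_l\xi_l,\qquad \Sigma'=\mathbb E\big[|\chi|^2\phi'\phi'^\top\big].$$
Since $\mathbb E[|\phi-\phi'|^2|\chi|^2]\le\epsilon_n$, we have
$$\mathbb E\|\sqrt NY-Y'\|_F^2\le\epsilon_n,\qquad\big|\sqrt{\Theta(A,B)}-\|\Sigma'\|^{1/2}\big|\le\sqrt{\epsilon_n}. \tag{14}$$

Only the first $n$ rows of $Y'$ are non-zero. Its first $n$ columns have expected squared Frobenius norm at most $n^2\|B\|\to0$. Once these columns are set to zero, the symmetrized matrix is block off-diagonal. Therefore
$$\lambda_{\min}(Y'+Y'^\top)=-\|Y'\|+o_{\mathbb P}(1).$$

Now expand $Y'Y'^\top=N^{-1}\sum_{l,m}\xi_l\xi_m^\top$. Each row of $\xi_l$ is centered, with covariance at most $nB$. So each entry of the part with $l\ne m$ has second moment at most $2n^2\operatorname{Tr}B^2\to0$.

For the part with $l=m$, Bessel's inequality gives $\|\mathbb E[\phi'\chi^\top]\|_F^2\le n\|B\|\to0$. The variables $|\phi'|^2|\chi|^2$ are dominated by convex combinations of the $k_\infty\psi_j^2$, so they are uniformly integrable. The weak law of large numbers for triangular arrays gives $N^{-1}\sum_l\xi_l\xi_l^\top-\Sigma'\to0$ in probability.

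Hence $\|Y'\|=\|\Sigma'\|^{1/2}+o_{\mathbb P}(1)$. Let $n\to\infty$ in (14). ∎

*Proof of Theorem 4.7.* For fixed $u\ge0$, and $m\ge0$ possibly depending on $M$, put
$$\Xi=uS^2+J+m\Lambda^{-2},\qquad A=(uI+2\Lambda^{-1}+m\Lambda^{-2})^{-1},\qquad B=\Lambda^{-2}A .$$
Then $A\preceq\Lambda/2$. With $Y=A^{1/2}\Delta B^{1/2}$,
$$A^{1/2}\Xi A^{1/2}=I+Y+Y^\top+uA^{1/2}(2\Delta+\Delta^2)A^{1/2}.$$
We have $\mathbb E\|A^{1/2}\Delta\|_F^2\le c_0M/N$ and $N\ge M$, so the last term is $O_{\mathbb P}(\sqrt{M/N})$.

Suppose that $m$ is bounded, $M=o(\operatorname{Tr}B)$, and $\|B\|=o(\operatorname{Tr}B)$. Lemma C.3 and (12) then give
$$\lambda_{\min}(A^{1/2}\Xi A^{1/2})=1-(1+o_{\mathbb P}(1))\sqrt{\Theta(A,B)/N}. \tag{15}$$

(i) Take $u=2/\lambda$ and $m=0$, so that $\Xi\succeq0$ if and only if $\lambda_c\ge\lambda$. Here
$$A=\tfrac12(\Lambda^{-1}+\lambda^{-1}I)^{-1},\qquad 0\preceq\tfrac12\Lambda^{-1}-B\preceq I/(2\lambda).$$
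Since $\lambda_k\to0$, we have $M=o(\tau)$. Thus $\operatorname{Tr}B\sim\tau/2$, and $\|B\|\le1/(2\lambda_M)=o(\tau)$. By (12) and (13), $\Theta(A,B)\sim N_M(\lambda)\asymp\tau$. Now (15) proves the claim.

(ii) By (12), $\Theta_0\asymp M$. Fix $\varepsilon\in(0,1)$, and take
$$\mu=(1\pm\varepsilon)\Theta_0/N\to0,\qquad u=1/\lambda,\qquad m=\mu\lambda .$$
Then $\Xi\succeq0$ is exactly the condition in (3). We have $A_{ii}\to\lambda\lambda_i/(\lambda_i+2\lambda)$ for each $i$, and
$$B_{jj}=(\lambda_j^2/\lambda+2\lambda_j+m)^{-1}\le1/m .$$
For any fixed $t>0$, the assumption $N\ll M^{\alpha+1}$ gives $\lambda_j=o(m)$ uniformly over $j\ge tM$. Hence $\|B-I/m\|_*=o(M/m)$, and the hypotheses of (15) hold.

By (13), $\Theta(A,B)\sim\Theta_0/\mu=N/(1\pm\varepsilon)$. So, with probability tending to one, $\Xi\succeq0$ holds for the plus sign and fails for the minus sign. The claim follows from (3). ∎

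### C.6 The Two Examples

Suppose that, for some measure $\nu$ and all $i,i'$,
$$\mathbb E[\psi_i\psi_{i'}\psi_j^2]\to\int\psi_i\psi_{i'}\,d\nu\qquad(j\to\infty).$$
Let $A=\operatorname{diag}(a_k)_{k\le M}$ for a fixed sequence $0\le a_k\le C\lambda_k$, and suppose $\|B\|=o(\operatorname{Tr}B)$. The positive semidefinite matrix defining $\Theta(A,B)/\operatorname{Tr}B$ then converges entrywise. Its trace over the indices beyond $n$ is at most $C\epsilon_n$, so it also converges in norm. Thus $\Theta(A,B)/\operatorname{Tr}B$ tends to the top eigenvalue of the kernel $\sum_ka_k\psi_k(x)\psi_k(x')$ on $L^2_\nu$.

**Truncated neural tangent kernel.** The kernel is $\cos t\,(\pi-|t|)/(2\pi)$, where $t\in[-\pi,\pi]$ is the angle between the inputs, and $\rho$ is uniform. Its non-zero eigenvalues are:

- $1/\pi^2$ at frequency $0$;
- $1/8$, twice, at frequency $1$;
- $(n^2+1)/(\pi^2(n^2-1)^2)$, twice, at each even frequency $n\ge2$.

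Thus $\lambda_1=1/8$, $\lambda_k\sim1/(\pi^2k^2)$ and $\tau\sim\pi^2M^3/3$. The eigenfunctions are uniformly bounded and include the constant, so Assumption 4.6 holds. By the Riemann–Lebesgue lemma, $\nu=\rho$. Therefore
$$N_M(\lambda)\sim\frac{\tau}{4(8+1/\lambda)},\qquad\Theta_0\sim\frac{M\lambda_1}{\lambda_1+2\lambda}=\frac M{1+16\lambda}.$$

**Legendre kernel.** Let $\rho$ be uniform on $[-1,1]$, and write $w(x)=(1-x^2)^{-1/2}$. The classical estimates [13, Chapters 7 and 8] give $\psi_k^2\le C\min(k,w)$. They also show that $\psi_j^2\,d\rho$ converges weakly to the arcsine law.

For $\lambda_k=3/(\pi^2k^2)$, we get $k_\infty\le C\sum_kk^{-2}\sqrt{kw}\le C\sqrt w$. So $k_\infty\psi_j^2\le Cw^{3/2}$, which is integrable. Since $\psi_1=1$, Assumption 4.6 holds. Finally $\tau\sim\pi^2M^3/9$, which gives
$$N_M(\infty)\sim\theta\tau/4\sim\theta\pi^2M^3/36. \qquad ∎$$
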